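# Q-LINEAR CONVERGENCE AND THE EXACT WORST-CASE RATE OF BFGS WITH AN EXACT LINE SEARCH ON THE EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Overton proved that BFGS with an exact line search, applied to the Euclidean norm in two variables, either terminates or converges Q-linearly with rate $1/2$. They left higher dimensions open. We treat $\|Ax\|$ for every $n\ge2$ and every nonsingular $n\times n$ matrix $A$. On each nonterminating run the function values converge Q-linearly, and they are $O(\rho_n^k)$, where $\rho_n$ is the root in $(0,1)$ of
$$\rho^{n-1}=2(1-\rho)^2 .$$
In every dimension a self-similar spiral attains this rate. On any run whose values are not $o(\rho_n^k)$, the ratio of successive values tends to $\rho_n$ and the steplength tends to $\rho_n^n$. For these runs we also find the limiting steplength for every nonnegative Broyden parameter. When $n=3$ they arise from an open set of initial data. We do not prove that almost every run is of this kind when $n\ge3$.

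**Key words.** BFGS, quasi-Newton, nonsmooth, exact line search, Broyden class, Q-linear convergence

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction.

The global theory of the BFGS method rests on Powell's estimates for the trace and determinant of the Hessian approximation [Pow76], which Byrd and Nocedal later combined into one potential function [BN89]. That theory assumes smoothness. Lewis and Overton [LO08, Theorem 4.3] (see also [LO13]) analyzed a basic nonsmooth case, the Euclidean norm on $\mathbf R^2$ with an exact line search. They showed that a nonterminating run spirals into the origin, with $\|x_k\|\sim\tau2^{-k}$ for some $\tau>0$ and with steplengths tending to $1/4$. For $n>2$ their experiments suggested Q-linear convergence at a rate depending only on $n$, but they had neither a proof nor an exact formula for the rate.

Later work has concentrated on Armijo–Wolfe line searches. Guo and Lewis [GL18] proved convergence on the Euclidean norm in every dimension, and Xie [Xie26] proved it for all norms. These convergence theorems give no rate. Chen [Che26] obtained sharp linear rates, for open sets of starting points, on specially constructed functions of four variables.

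This paper returns to the exact line search and removes the restriction on the dimension. In Section 2 we reduce the iteration to a recursion with several exact scalar identities. In Section 3 we state the main theorem and prove the bound $\|x_k\|=O(\rho_n^k)$. In Section 4 we show that every nonterminating run converges Q-linearly. In Section 5 we prove that a spiral attains the rate $\rho_n$, and that every run with $\|x_k\|\ne o(\rho_n^k)$ approaches it after normalization. Section 6 gives the limiting steplengths of these runs in the Broyden class, and Section 7 describes what remains open.

## 2. The Algorithm.

Let $H_k$ be the positive definite inverse Hessian approximation, and put $B_k=H_k^{-1}$. The method sets $p_k=-H_k\nabla f_k$ and $x_{k+1}=x_k+\alpha_kp_k$, where $\alpha_k$ minimizes $f$ along the line. With $y_k=\nabla f_{k+1}-\nabla f_k$, the update is
$$B_{k+1}=B_k-\frac{\nabla f_k\nabla f_k^T}{\nabla f_k^TH_k\nabla f_k}+\frac{y_ky_k^T}{\alpha_kp_k^Ty_k}.\tag{2.1}$$
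The substitution $(x,H)\mapsto(Ax,AHA^T)$ turns a run on $\|Ax\|$ into a run on $\|x\|$ with the same values and steplengths. We therefore take $f=\|\cdot\|$ on $\mathbf R^n$, with $n\ge2$ and $x_0\neq0$, and we write $m=n-1$.

Following [LO08], we normalize by the length of the iterate:
$$\beta_k=\|x_k\|,\quad u_k=\frac{x_k}{\beta_k},\quad\gamma_k=\frac{\beta_{k+1}}{\beta_k},\quad s_k=\sqrt{1-\gamma_k^2},\quad t_k=\frac{1-\gamma_k}{s_k}.$$
Thus $t_k^2=(1-\gamma_k)/(1+\gamma_k)$. We often drop the index $k$ and write $+$ for $k+1$. Relative to $\mathbf R^n=\mathbf Ru\oplus u^\perp$, there is a unique representation
$$\beta B=\begin{bmatrix}\eta+w^TNw&(Nw)^T\\Nw&N\end{bmatrix},\tag{2.2}$$
where $N$ is positive definite on $u^\perp$, $w\in u^\perp$ and $\eta>0$.

Since $\beta B(u-w)=\eta u$, we have $p=-(\beta/\eta)(u-w)$. The line search gives $x_+=\beta u-\beta(u-w)/(1+\|w\|^2)$, whence
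$$\|w\|=\gamma/s,\qquad\alpha=\eta s^2.\tag{2.3}$$
The method terminates exactly when $w=0$, that is, when $x$ is an eigenvector of $H$. Otherwise put $v=w/\|w\|$ and $Z=\{u,v\}^\perp$. Relative to $u^\perp=\mathbf Rv\oplus Z$, write
$$N=\begin{bmatrix}\ell&b^T\\b&C\end{bmatrix},\qquad e=\ell-b^TC^{-1}b\in(0,\ell].$$
When $n=2$ the blocks $b$ and $C$ are empty, and empty determinants equal one.

**PROPOSITION 2.4 (one step).** *Suppose $w\ne0$, and let $q=\gamma v-su$. Then $u_+^\perp=Z\oplus\mathbf Rq$, and relative to this decomposition*
$$N_+=\gamma\begin{bmatrix}C&0\\0&1\end{bmatrix},\qquad w_+=\begin{bmatrix}C^{-1}b/s\\t\end{bmatrix},\qquad\eta_+=\frac{\gamma e}{s^2}.\tag{2.5}$$
*In particular $w_+\neq0$, so termination can occur only at the first step.*

**Proof** We have $u_+=\gamma u+sv$, $\alpha p=\beta sq$ and $y=s(tu_++q)$. Hence $\alpha p^Ty=\beta s^2$, and (2.1) reads
$$\beta B_+=M+(tu_++q)(tu_++q)^T,\qquad M=\beta B-\eta uu^T.$$
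Now $Mq=0$ and $v=su_++\gamma q$, so $Mu_+=Mv/s$. Relative to $\mathbf Ru_+\oplus Z\oplus\mathbf Rq$, it follows that
$$\beta B_+=\begin{bmatrix}\ell/s^2+t^2&b^T/s&t\\b/s&C&0\\t&0&1\end{bmatrix}.$$
Multiply by $\gamma$ and compare with (2.2). □

We call the pair $(N,w)$, up to a linear isometry, the *state*. Each state determines the next. Every pair with $N\succ0$ and $w\neq0$ is the state of some initial data. Define
$$S=\|Nw\|^2,\qquad L=w^TNw=\frac{\gamma^2\ell}{s^2},\qquad D=\det N,$$
$$K=K(N,w)=\big(\det[w,Nw,\dots,N^{m-1}w]\big)^2,$$
the last determinant being taken in orthonormal coordinates.

**COROLLARY 2.6.** *Along any nonterminating run,*
$$S_+-S=\frac{\gamma^2}{s^2}\big((1-\gamma)^2-\ell^2\big),\tag{2.7}$$
$$L_+=\frac{\gamma}{s^2}\big(\ell-e+(1-\gamma)^2\big),\tag{2.8}$$
$$D_+=\gamma^mD/e,\qquad\operatorname{tr}N_+=\gamma(\operatorname{tr}N-\ell+1),\tag{2.9}$$
$$K_+=\gamma^{m(m-1)}(1-\gamma)^2\det(I-C)^2\,K/D_+^2.\tag{2.10}$$

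**Proof** We have $Nw=(\gamma/s)(\ell v+b)$, $N_+w_+=(\gamma/s)(b+(1-\gamma)q)$ and $D=e\det C$. With (2.5), these give (2.7)–(2.9).

In an orthonormal eigenbasis of $N$, with eigenvalues $\lambda_i$, Vandermonde's formula gives
$$K(N,w)=\prod_iw_i^2\prod_{i<j}(\lambda_i-\lambda_j)^2.\tag{2.11}$$
Applying this to (2.5), we find
$$K_+=\gamma^{m(m-1)}\,t^2\det(I-C)^2\,s^{-2(m-1)}(\det C)^{-2}K(C,b).$$
For $j\geq1$, the vector $N^jv$ differs from $C^{j-1}b$ by a combination of $v,b,\dots,C^{j-2}b$. Therefore $K=(\gamma/s)^{2m}K(C,b)$. Since $D_+=\gamma^m\det C$, we obtain (2.10). □

If $K>0$, orthonormalizing $w,Nw,\dots,N^{m-1}w$ gives a basis in which $w$ is a positive multiple of the first vector and $N$ is tridiagonal with positive off-diagonal entries. We use $\|w\|$ and the entries of this matrix as coordinates. The set
$$\Omega=\{\text{states with }K>0\text{ and }N\prec I\}$$
then becomes a nonempty open convex subset of $\mathbf R^{2m}$. By (2.5) and (2.10), one iteration defines a continuous map $T:\Omega\to\Omega$.

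## 3. The Worst-Case Rate.

Let $\rho=\rho_n$ be the unique solution in $(0,1)$ of $\rho^{n-1}=2(1-\rho)^2$. These numbers increase strictly with $n$, and
$$\rho_2=\tfrac12,\quad\rho_3=2-\sqrt2,\quad\rho_4\approx0.639,\quad\rho_8\approx0.746,\quad\rho_{16}\approx0.828.$$
Taking logarithms in the equation shows that $1-\rho_n\sim2(\log n)/n$ as $n\to\infty$.

**THEOREM 3.1.** *Apply BFGS with an exact line search to the Euclidean norm on $\mathbf R^n$, $n\ge2$, from $H_0\succ0$ and a point $x_0\neq0$ that is not an eigenvector of $H_0$. The run does not terminate, and the following hold.*

(i) **(Q-linear convergence)** *There are numbers $0<\underline\gamma<\overline\gamma<1$, depending only on $n$, such that $\underline\gamma\le\|x_{k+1}\|/\|x_k\|\le\overline\gamma$ for all large $k$.*

(ii) **(Rate)** *The limit $\tau=\lim_k\|x_k\|/\rho_n^k$ exists in $[0,\infty)$.*

(iii) **(Sharpness)** *For suitable initial data and an orthogonal matrix $R$,*
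$$x_k=\rho_n^kR^kx_0,\qquad H_k=\rho_n^kR^kH_0R^{-k},\qquad\alpha_k=\rho_n^n\qquad\text{for all }k.$$

(iv) **(Limiting spiral)** *If $\tau>0$, the state converges to the constant state of the run in* (iii). *Moreover $\|x_{k+1}\|/\|x_k\|\to\rho_n$ and $\alpha_k\to\rho_n^n$, the angle between successive iterates tends to $\arccos\rho_n$, and the eigenvalues of $H_k/\|x_k\|$ tend to positive limits depending only on $n$.*

(v) **(Possible limits)** *For Lebesgue almost all $(x_0,H_0)$, if the ratios $\|x_{k+1}\|/\|x_k\|$ and the steplengths both converge, then their limits are $\rho_n$ and $\rho_n^n$.*

For $n=2$, [LO08] shows that $\tau$ is always positive. For $n\ge3$ the value $\tau=0$ does occur, since a run may be confined to a plane.

The proof occupies this section and the next two. We start with a potential. Like that of [BN89] it contains a log-determinant, but $S$ and $L$ take the place of the trace. The identity (2.8) for $L$ is a form of the identity for $x_k^TB_kx_k$ in [Xie26, Lemma 2]. Combining it with (2.7) produces the exact constant. Put
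$$c=\frac{2\rho(1-\rho)}{1+\rho},\qquad\kappa=m+\frac{2\rho}{1-\rho},$$
$$\Phi_k=\frac{S_k}{2\rho}+L_k-c\log D_k,\qquad\Psi_k=\Phi_k+c\kappa\log\frac{\beta_k}{\rho^k}.$$

**PROPOSITION 3.2 (monotonicity).** *With $E=\gamma e/(cs^2)$, we have*
$$\Psi_+-\Psi=-\frac{(\gamma\ell-\rho(1-\gamma))^2}{2\rho s^2}-c(E-1-\log E)+cF(\gamma),\tag{3.3}$$
*where*
$$F(\gamma)=\frac{(1-\gamma)(\gamma+\rho)^2}{2\rho c(1+\gamma)}-1+\log\frac{c(1-\gamma^2)}{\gamma^n}+\kappa\log\frac\gamma\rho .$$
*The function $F$ increases strictly on $(0,\rho]$, decreases strictly on $[\rho,1)$, and vanishes at $\rho$. Hence $\Psi_k$ is nonincreasing.*

**Proof** Using (2.7) and (2.8), and completing the square in $\ell$, we get
$$\frac{S_+-S}{2\rho}+L_+-L=-\frac{(\gamma\ell-\rho(1-\gamma))^2}{2\rho s^2}+\frac{t^2(\gamma+\rho)^2}{2\rho}-cE.$$
By (2.9), $\log D-\log D_+=\log E+\log(cs^2/\gamma^n)$. This proves (3.3).

The definition of $\rho$ gives $F(\rho)=\log\big(2(1-\rho)^2/\rho^m\big)=0$. Differentiating,
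$$\gamma F'(\gamma)=\frac{h(\gamma)}{\rho c}-\frac{2\gamma^2}{1-\gamma^2}+\frac{3\rho-1}{1-\rho},\qquad h(\gamma)=\frac{\gamma(\gamma+\rho)}{(1+\gamma)^2}\,(1-\rho-\gamma-\gamma^2).$$
Since $h(\rho)/(\rho c)=(1-2\rho-\rho^2)/(1-\rho^2)$, we have $F'(\rho)=0$. Also $h(\rho)<0$, because $\rho\ge1/2$.

The first factor of $h$ is positive and increasing, and the second is decreasing. So $h$ decreases on the interval where it is nonpositive, and it is positive to the left of that interval. Thus $h(\gamma)-h(\rho)$ has the sign of $\rho-\gamma$. As $-2\gamma^2/(1-\gamma^2)$ is decreasing, $F'(\gamma)$ has that sign too. □

By (2.5), $\|N_+\|\le\gamma\max\{1,\|N\|\}$. With $\Lambda=\max\{1,\|N_0\|\}$, it follows that $D_k\le\Lambda^m$ and $\Phi_k\ge-cm\log\Lambda$. The inequality $\Psi_k\le\Psi_0$ now gives the explicit bound
$$\|x_k\|\le\|x_0\|\,\rho_n^k\,\exp\Big(\frac{\Phi_0+cm\log\Lambda}{c\kappa}\Big)\qquad\text{for all }k\ge0.\tag{3.4}$$

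## 4. Q-Linear Convergence.

The bound (3.4) does not prevent individual ratios $\gamma_k$ from approaching one. To exclude this, we show that the state cannot degenerate. In this section runs are nonterminating, and a *constant* is a positive number depending only on $n$. "Eventually" means for all $k$ beyond an index that may depend on the run.

**LEMMA 4.1.** *Eventually $N_k\preceq\gamma_{k-1}I$ and $L_k\le5$. Any state with $N\preceq I$ and $L\le5$ satisfies*
$$S\le L\le\|w\|^2,\qquad\ell\le20(1-\gamma),\qquad S_+\ge\max\{\gamma^2t^2,\ S/401\}.$$

**Proof** As long as $\|N_j\|\ge1$ for all $j<k$, we have $\|N_k\|\le\|N_0\|\beta_k/\beta_0$. By (3.4), therefore, $\|N_k\|<1$ at some index. From then on $\|N_{k+1}\|=\gamma_k$ and $S_k\le L_k$.

Put $\nu=\ell/(1-\gamma)=L(1+\gamma)/\gamma^2$. By (2.7) and (2.8),
$$(S+L)_+-(S+L)\le\gamma t^2(2+\nu-\gamma\nu^2).$$
The right side is at most $2\gamma t^2+t^2/4<1$. If $L\ge2$, then $\nu\geq\gamma\nu\ge4$, and the right side is at most
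$$-\gamma t^2\nu=-L(1-\gamma)/\gamma\le\log\gamma.$$
Since $\sum\log\gamma_k=-\infty$, we must reach an index with $L<2$, and so with $S+L<4$. By induction, $S+L\le5$ thereafter.

Now suppose $N\preceq I$ and $L\le5$. Then $S\le L\le\|w\|^2$ is immediate. We have $\nu\le20$ if $\gamma^2\ge1/2$, and $\nu\le1/(1-\gamma)\le4$ otherwise. The component of $N_+w_+$ along $q$ is $\gamma t$, so $S_+\ge\gamma^2t^2$. Finally, (2.7) gives $S-S_+\le\nu^2\gamma^2t^2\le400S_+$. □

We use the next observation twice.

**LEMMA 4.2.** *Let $\theta\in(0,1]$, $\sigma>0$ and an integer $r\ge1$ be given. Suppose a positive sequence has the following properties for all large $k$: $Y_{k+1}\ge\theta Y_k$, and if $Y_k\le\sigma$ then $Y_{k+i}\ge2Y_k$ for some $1\le i\le r$. Then eventually $Y_k\ge\theta^{r+1}\sigma$.*

**Proof** Starting from a large index, pass from $k$ to $k+i$ if $Y_k\le\sigma$, and to $k+1$ otherwise. The resulting subsequence exceeds $\sigma$ at some point, and never afterwards falls below $\theta\sigma$. Its indices have gaps of at most $r$. □

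**LEMMA 4.3.** *Eventually $S_k$, $\|w_k\|$ and $\gamma_k$ are bounded below by a constant.*

**Proof** By Lemma 4.1 and (2.3), it suffices to treat $S_k$. Let $r=2m+2$, and consider segments of runs, indexed by $0\le i\le r$, on which $N_i\preceq I$ and $L_i\le5$. By Lemmas 4.1 and 4.2, we need only find a constant $\sigma$ such that, on any such segment, $S_0\le\sigma$ implies $\max_iS_i\ge2S_0$.

If there is none, there is a sequence of such segments with $\epsilon=\sqrt{S_0}\to0$ and
$$401^{-r}\epsilon^2\le S_i<2\epsilon^2\qquad(0\le i\le r).$$
In particular $\gamma_i^2t_i^2<2\epsilon^2$ for $i<r$. Call step $i$ *long* if $\gamma_i\le1/2$, and *short* otherwise.

On a long step $t_i^2\ge1/3$ and $\|w_i\|^2\ge S_i$, so $\gamma_i$ and $\|w_i\|$ lie between constant multiples of $\epsilon$. On a short step,
$$1-\gamma_i=O(\epsilon^2),\qquad\ell_i=O(\epsilon^2),\qquad1/\|w_i\|=O(\epsilon).$$
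By (2.9), a short step increases $\operatorname{tr}N$ by $1-O(\epsilon^2)$. The trace stays in $(0,m]$, so for small $\epsilon$ any $m+1$ consecutive steps include a long one. There are therefore long steps $j<j'<r$ with only short steps, if any, between them.

From (2.8) we get $L_{j+1}\le2\gamma_j/s_j^2$ and $L_{i+1}\le L_i/\gamma_i+\gamma_it_i^2$. Hence $L_i=O(\epsilon)$ for $j<i\le j'$.

We now follow the direction $q_j$ through the short steps. Set $g_i=N_iw_i$, and define
$$z_{j+1}=q_j,\qquad z_{i+1}=z_i-(v_i^Tz_i)v_i\in Z_i\quad(j<i<j').$$
Then $z_i\in u_i^\perp$ and $\|z_i\|\le1$. Initially $g_{j+1}^Tz_{j+1}=\gamma_jt_j$ and $\|N_{j+1}z_{j+1}\|=\gamma_j$. The vectors $g_i$ and $g_{i+1}$ have the same component in $Z_i$, and $N_{i+1}z_{i+1}=\gamma_iC_iz_{i+1}$. So for $j<i<j'$,
$$|g_{i+1}^Tz_{i+1}-g_i^Tz_i|\le|g_i^Tv_i|=L_i/\|w_i\|=O(\epsilon^2),$$
$$\|N_{i+1}z_{i+1}\|-\|N_iz_i\|\le\|N_iv_i\|=\sqrt{S_i}/\|w_i\|=O(\epsilon^2).$$
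Consequently
$$\gamma_jt_j-O(\epsilon^2)\le g_{j'}^Tz_{j'}\le\|w_{j'}\|\,\|N_{j'}z_{j'}\|=O(\epsilon^2).$$
But $\gamma_jt_j$ is at least a constant multiple of $\epsilon$, a contradiction. □

It remains to bound $D$ and $K$ from below. The idea is that a small value of $K$ soon forces $D$ to be small, while by (2.10) a small value of $D$ makes $K$ grow.

**PROPOSITION 4.4.** *There is a compact subset of $\Omega$, depending only on $n$, that eventually contains the state of every run with $K_k>0$ for all $k$.*

**Proof** We work with large $k$, so that Lemmas 4.1 and 4.3 apply and $D_k\le1$. From (2.9) and $e\le\ell\le20(1-\gamma)$, we obtain $1-\gamma_k\ge c_1D_k/D_{k+1}$ for a constant $c_1$. Also $\det(I-C_k)\ge(1-\gamma_{k-1})^{m-1}$. Define
$$Y_k=K_kD_k^2D_{k-1}^{2m-2}.$$
Then (2.10) gives a constant $\theta\le1$ such that
$$Y_{k+1}\ge\theta Y_k/D_{k+1}^2\ge\theta Y_k.\tag{4.5}$$
The least eigenvalue of $N_k$ is at least $D_k$, so $\|w_k\|^2\le5/D_k$. By Hadamard's inequality, $K_k\le\|w_k\|^2S_k^{m-1}\le5^m/D_k$. Thus
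$$Y_k\le\min\{K_k,\ 5^mD_k\}.\tag{4.6}$$

Let $\delta=\theta/2$, let $c_2$ be the lower bound for $\|w_k\|^2$ from Lemma 4.3, and consider the compact set of pairs
$$\mathcal B=\{(N,w):0\preceq N\preceq I,\ \det N\ge\delta,\ c_2\le\|w\|^2\le5/\delta\}.$$
For an auxiliary run starting in $\mathcal B$, write $\tilde D_i$ for its determinants. Suppose its initial state has $K=0$. By (2.11), $N$ has an eigenvector orthogonal to $w$. This vector lies in $Z$ and is orthogonal to $b$. By (2.5), it is an eigenvector of $N_+$ orthogonal to $w_+$, with its eigenvalue multiplied by $\gamma$. The same holds at every later step, while the other eigenvalues remain at most one. Since $\Phi$ is bounded on $\mathcal B$, (3.4) gives $\tilde D_i\le c_3\rho^i$ for a constant $c_3$.

We can therefore fix an integer $r$, depending only on $n$, such that
$$\theta^{r+2}\prod_{i=1}^r\tilde D_i^{-2}>2\tag{4.7}$$
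whenever the initial state lies in $\mathcal B$ and has $K=0$. The left side is continuous in the initial state. By compactness, there is a constant $\sigma'$ such that (4.7) holds for all initial states in $\mathcal B$ with $K\le\sigma'$.

Return to the given run, and suppose $Y_k\le\sigma'\delta^{2m}/2$. If $Y_{k+2}<2Y_k$, then (4.5) forces $D_{k+1}>\delta$ and $D_{k+2}>\delta$. The state at index $k+2$ then lies in $\mathcal B$ and has $K_{k+2}\le\sigma'$. So (4.5) and (4.7) give $Y_{k+2+r}\ge2Y_k$.

Lemma 4.2 now shows that eventually $Y_k$ is bounded below by a constant. By (4.6), so are $K_k$ and $D_k$. Hence $\|w_k\|$ is bounded above by a constant, and $\|N_k\|=\gamma_{k-1}$ is bounded by a constant less than one. These bounds, with $\|w_k\|^2\ge c_2$, define a compact subset of $\Omega$. □

**Proof of Theorem 3.1(i)** Let $\mathcal K_k$ be the smallest $B_k$-invariant subspace containing $u_k$. By (2.2), $\mathcal K_k=\mathbf R^n$ exactly when $K_k>0$. This subspace contains $p_k$, $u_{k+1}$ and $y_k$, so it is invariant under $B_{k+1}$. Hence $\mathcal K_{k+1}\subseteq\mathcal K_k$.

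The subspaces are therefore eventually equal to a fixed one. We call its dimension $d$ the *effective dimension* of the run. Nontermination gives $d\ge2$. The tail of the run is a BFGS run for the norm on that subspace, and Proposition 4.4 applies to it in dimension $d$. This confines $\gamma_k$ to a compact subinterval of $(0,1)$ depending only on $d$. There are finitely many choices of $d$. □

## 5. Spiraling Iterates.

We first show that there is at most one steady regime.

**LEMMA 5.1 (rigidity).** *Consider a two-sided orbit $(N_k,w_k)_{k\in\mathbf Z}$ of $T$, contained in a compact subset of $\Omega$, along which $\gamma_k=\gamma$ and $e_k=e$ are constant. Then $\gamma=\rho$, $e=\rho^m$, and the orbit is a fixed point determined by $n$ alone.*

**Proof** By (2.8), $\gamma\ell_{k+1}=\ell_k-e+(1-\gamma)^2$. The only bounded solution is a constant $\ell$, and it satisfies $e=(1-\gamma)\ell+(1-\gamma)^2$. The bounded sequences $S_k$ and $\log D_k$ then have constant increments, which must vanish. So $\ell=1-\gamma$ and $\gamma^m=e=2(1-\gamma)^2$, giving $\gamma=\rho$.

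Let $P_k(\xi)=\det(I-\xi N_k)$ and $Q_k(\xi)=\det(I-\xi C_k)$. By (2.5), $P_{k+1}(\xi)=(1-\rho\xi)Q_k(\rho\xi)$. Schur complementation gives
$$v_k^T(I-\xi N_k)^{-1}v_k=\frac{Q_k}{P_k},\qquad\frac{P_k}{Q_k}=1-(1-\rho)\xi-\xi^2b_k^T(I-\xi C_k)^{-1}b_k.\tag{5.2}$$
Take $X=(\xi/\rho)N_{k+1}$ in the identity $(I-X)^{-1}=I+X+X(I-X)^{-1}X$. Evaluating the quadratic form at $\rho v_{k+1}=(C_k^{-1}b_k,\,1-\rho)$ yields
$$\frac{\rho^2Q_{k+1}(\xi/\rho)}{(1-\xi)Q_k(\xi)}=\rho^2+\rho(1-\rho)\xi+\xi^2b_k^T(I-\xi C_k)^{-1}b_k+\frac{(1-\rho)^2\xi^2}{1-\xi}.$$
Eliminating $b_k$ by (5.2), we arrive at a linear recurrence:
$$\rho^2Q_{k+1}(\xi/\rho)+(1-\xi)(1-\rho\xi)Q_{k-1}(\rho\xi)=\big(1+\rho^2-(2\rho+\rho^m)\xi+\rho^m\xi^2\big)Q_k(\xi).$$

Write $Q_k=\sum_{j<m}a_{k,j}\xi^j$. These coefficients are bounded in $k$. Comparing coefficients of $\xi^{j+2}$ expresses
$$\rho^ma_{k,j}-\rho^{j+1}a_{k-1,j}$$
as a fixed linear combination of the numbers $a_{i,j+1}$ and $a_{i,j+2}$ with $|i-k|\le1$. For $j=m-1$ that combination vanishes, so $a_{k,m-1}=a$ is independent of $k$.

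We continue by downward induction on $j$. For $j<m-1$, the sequence $a_{k,j}$ satisfies a first-order recurrence with multiplier $\rho^{j+1-m}>1$ and a constant forcing term proportional to $a$. Being bounded, it is constant, and it equals $a$ times a number depending only on $j$ and $n$. The condition $a_{k,0}=1$ then determines $a$.

Thus $Q_k$ and $P_k$ depend only on $n$. By (5.2), so do all the moments $v_k^TN_k^iv_k$. These determine the tridiagonal form of $N_k$, while $\|w_k\|=\rho/\sqrt{1-\rho^2}$. □

For existence we use a classical consequence of Browder's asymptotic fixed point theorem [Bro59]; see [BL71, HL73]. *A continuous map of a finite-dimensional Euclidean space into itself has a fixed point, provided there is a bounded set that every orbit eventually enters and never leaves.*

**Proof of Theorem 3.1(iii)** The open convex set $\Omega$ is homeomorphic to $\mathbf R^{2m}$. By Proposition 4.4, all orbits of $T$ eventually remain in one compact subset. So $T$ has a fixed point. By Lemma 5.1 it is unique, and it has $\gamma=\rho$ and $e=\rho^m$.

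Choose initial data with this state and with $\eta_0=\rho^n/(1-\rho^2)$. Then $\alpha_0=\rho^n$ by (2.3), and $\eta_1=\eta_0$ by (2.5). By (2.2), some orthogonal $R$ satisfies $u_1=Ru_0$ and $\beta_1B_1=R(\beta_0B_0)R^T$. Thus $(x_1,H_1)$ is the image of $(x_0,H_0)$ under
$$(x,H)\mapsto(\rho Rx,\ \rho RHR^T).$$
This transformation commutes with the iteration and preserves the steplength, so the claim follows by induction. □

**Proof of Theorem 3.1(ii) and (iv)** The sequence $\Psi_k$ is nonincreasing. If it tends to $-\infty$, then $\beta_k/\rho^k\to0$, because $\Phi_k$ is bounded below.

Otherwise each term on the right of (3.3) tends to zero. Hence $\gamma_k\to\rho$ and $E_k\to1$, so $e_k\to2(1-\rho)^2=\rho^m$. If the effective dimension $d$ were less than $n$, then (3.4) would give $\beta_k=O(\rho_d^k)$, contradicting $\gamma_k\to\rho_n>\rho_d$. So Proposition 4.4 applies.

The cluster points of the states form a compact subset of $\Omega$ that $T$ maps onto itself. Each therefore lies on a two-sided orbit with $\gamma$ and $e$ constant. By Lemma 5.1, the states converge to the fixed point. Hence $\Phi_k$ converges, and so does $\log(\beta_k/\rho^k)$. This gives $0<\tau<\infty$.

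By (2.5), $\eta_k\to\rho^n/(1-\rho^2)$. The remaining claims follow from (2.2), (2.3) and $u_k^Tu_{k+1}=\gamma_k$. □

**Proof of Theorem 3.1(v)** We first show that the effective dimension is almost always $n$. This is automatic for $n=2$. For $n\ge3$, the terminating data form a closed submanifold of codimension $n-1\ge2$, so the nonterminating data form a connected open set. On that set, each function
$$\det[x_k,B_kx_k,\dots,B_k^{n-1}x_k]$$
is real analytic, and it is nonzero at the data in (iii). The union over $k$ of the zero sets therefore has measure zero.

Now suppose that the effective dimension is $n$ and that $\gamma_k$ and $\alpha_k$ converge. Since $\alpha_{k+1}=\gamma_ke_ks_{k+1}^2/s_k^2$, part (i) shows that $e_k$ converges. Applying Lemma 5.1 to the cluster points, as above, gives $\gamma_k\to\rho$ and $e_k\to\rho^m$. Hence $\alpha_k\to\rho^n$. □

In three variables we can also show that the spiral is attracting.

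**PROPOSITION 5.3.** *For $n=3$, there is a nonempty open set of initial data on which $\|x_k\|\sim\tau(2-\sqrt2)^k$ with $\tau>0$.*

**Proof** By (2.5), every state in $T(\Omega)$ can be written as
$$N=\mu\operatorname{diag}(\lambda,1),\qquad w=\sqrt{\frac{1-\mu}{1+\mu}}\,(\sqrt\omega,1).$$
Here $\mu,\lambda\in(0,1)$, $\omega>0$, and $\mu$ is the preceding value of $\gamma$. In these variables (2.3) and (2.5) become
$$\frac{\mu_+^2}{1-\mu_+^2}=(1+\omega)\frac{1-\mu}{1+\mu},\qquad\lambda_+=\mu\frac{\lambda+\omega}{1+\omega},\qquad\omega_+=\frac{\omega(1-\lambda)^2}{(\lambda+\omega)^2(1-\mu_+)^2}.$$
The point $(2-\sqrt2,\ \sqrt2-1,\ 1)$ is fixed. The Jacobian there, in logarithmic coordinates, is
$$\begin{bmatrix}\sqrt2-2&0&\sqrt2-\frac54\\[2pt]1&1-\frac{\sqrt2}2&\frac{\sqrt2-1}2\\[2pt]4-4\sqrt2&-2&5-\frac{7\sqrt2}2\end{bmatrix},$$
with characteristic polynomial $z^3+(3\sqrt2-4)z^2+\frac12z+\frac12$. This polynomial has positive derivative on $\mathbf R$, and its real root lies in $(-1,-\frac12)$. The product of the roots is $-\frac12$, so the two conjugate roots also have modulus less than one.

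For initial data near those of the spiral, $\gamma_k$ therefore tends to $\rho_3$ geometrically. Hence $\sum\log(\gamma_k/\rho_3)$ converges. □

## 6. Limiting Steplengths in the Broyden Class.

By Dixon's theorem [Dix72], the members of the Broyden class produce the same iterates under an exact line search, although their steplengths differ. The member with parameter $\phi$ adds to (2.1) the term
$$\phi\,(p^TBp)\,zz^T,\qquad z=\frac{y}{p^Ty}-\frac{Bp}{p^TBp}.$$
Thus $\phi=0$ is BFGS and $\phi=1$ is DFP.

**COROLLARY 6.1.** *Take initial data for which $\tau>0$ in Theorem 3.1, and let $\phi\ge0$. If $\phi<1/\rho_n$, the steplengths of the Broyden method converge to*
$$\frac{\rho_n^n}{1-\phi\rho_n}.$$
*If $\phi\ge1/\rho_n$, they tend to infinity.*

**Proof** For the norm, $Bp=-u$ and $p^TBp=p^Ty=\beta s^2/\alpha$. The added term is therefore $\phi\alpha\,u_+u_+^T/(\beta s^2)$. It changes only $\eta_+$ in (2.5), which becomes $\gamma(e+\phi\alpha)/s^2$. Hence
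$$\alpha_{k+1}=\frac{\gamma_ks_{k+1}^2}{s_k^2}\,(e_k+\phi\alpha_k).$$
This is an affine recurrence with nonnegative coefficients. Its constant term tends to $\rho^n>0$ and its multiplier tends to $\phi\rho$. Both conclusions follow. □

For $n=2$ the limit is $1/(4-2\phi)$. So the curve $1/(2-n(\phi-1))$, fitted to experiments in [LO08, Section 6], is exact in two variables for $0\le\phi<2$. For DFP the limit is $2\rho_n(1-\rho_n)\le1/2$, in agreement with the upper bound observed there.

## 7. Conclusions.

With an exact line search on $\|Ax\|$, BFGS either terminates at once or drives the function values to zero Q-linearly, in every dimension. Its worst-case R-linear rate is exactly $\rho_n$. This number is also the limit of the successive ratios on every run with $\tau>0$.

For $n\geq3$ we have not shown that $\tau>0$ for almost all initial data, and for $n\geq4$ we have not shown that the spiral is attracting. The experiments of [LO08] suggest that the ratios and steplengths typically converge. Whenever both do, Theorem 3.1(v) identifies their limits, outside a null set of initial data.

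## REFERENCES

[BL71] J.E. Billotti and J.P. LaSalle. Dissipative periodic processes. *Bulletin of the American Mathematical Society*, 77:1082–1088, 1971.

[BN89] R.H. Byrd and J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM Journal on Numerical Analysis*, 26:727–739, 1989.

[Bro59] F.E. Browder. On a generalization of the Schauder fixed point theorem. *Duke Mathematical Journal*, 26:291–303, 1959.

[Che26] Y. Chen. Arbitrarily slow linear convergence of nonsmooth BFGS despite identical local variational data. arXiv:2612.20730, 2026.

[Dix72] L.C.W. Dixon. Quasi-Newton techniques generate identical points. II. The proofs of four new theorems. *Mathematical Programming*, 3:345–358, 1972.

[GL18] J. Guo and A.S. Lewis. Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM Journal on Optimization*, 28:1301–1311, 2018.

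[HL73] J.K. Hale and O. Lopes. Fixed point theorems and dissipative processes. *Journal of Differential Equations*, 13:391–402, 1973.

[LO08] A.S. Lewis and M.L. Overton. Behavior of BFGS with an exact line search on nonsmooth examples. Preprint, Optimization Online, 2008.

[LO13] A.S. Lewis and M.L. Overton. Nonsmooth optimization via quasi-Newton methods. *Mathematical Programming*, 141:135–163, 2013.

[Pow76] M.J.D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM–AMS Proceedings IX, pages 53–72. American Mathematical Society, 1976.

[Xie26] Y. Xie. BFGS on convex nonsmooth functions: convergence and failure. arXiv:2611.39599, 2026.
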